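# A Sharp Threshold in the Central Limit Theorem for the Permutation Importance Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Random Forest with $M_n$ trees and $\gamma_n$ out-of-bag observations per tree. Its permutation importance is known to be asymptotically normal around the population value if $M_n\gamma_n$ grows slowly and the regression function is additive and satisfies the Sufficient Impurity Decrease condition. We ask how large $M_n\gamma_n$ may be when only smoothness is assumed.

For CART trees of depth $c\log_2 n$, $0<c<1$, and $M_n=O(\gamma_n)$, the Central Limit Theorem holds for all additive models with Hölder-$r$ components if and only if
$$M_n\gamma_n=O\big((\log n)^{2r(2r+1)/(r+1)}\big).$$
For Lipschitz components the threshold is $\log^3 n$. For infinitely differentiable components, exactly the polylogarithmic sequences are admissible. If the components differ in smoothness, the threshold depends explicitly on $m_{try}$. The proof determines the worst-case error of greedy trees as a function of their depth $d$. For Lipschitz components it is of order $d^{-3/2}$, where the known upper bound was $d^{-1}$.

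## 1. Introduction

Random Forests [2] come with a built-in measure of variable importance, the Random Forest Permutation Importance Measure (RFPIM). It records how much the out-of-bag (OOB) error of a tree grows when one feature is permuted. Its population version was studied in [6], and its limit in [14] and [1]. Confidence intervals based on a normal approximation were proposed in [7].

Föge, Schmid, Ditzhaus and Pauly [5] proved the first Central Limit Theorem (CLT) for the RFPIM. They replace the trees by the regression function, apply the $U$-statistic theory of [13], and control the replacement with the CART rate of [11]. This last step needs the Sufficient Impurity Decrease (SID) condition of [4]. It also limits the total number $M_n\gamma_n$ of OOB evaluations, and the choices suggested in [5] make this number a power of $\log n$. Such choices ask much less of the trees than the polynomial accuracy that SID provides. So is SID needed for them? More generally, how many OOB evaluations does the CLT tolerate if the components are merely smooth?

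The available results on CART do not settle this. Consistency in additive models was shown in [16]. Polynomial rates for depth-limited trees rest on SID or on conditions that exclude flat regions [4, 9, 11]. Without these, the best bound we know is the oracle inequality of Klusowski and Tian [10]. It allows dependent features and gives a squared error of order $d^{-\min(r,1)}$ at depth $d$ for Hölder-$r$ components. Inserted into the argument of [5], it covers at most $M_n\gamma_n=o(\log n)$, however smooth the model is. The lower bounds in [17] and [3] concern the curse of dimensionality and the pointwise effect of cuts driven by noise. The role of the stopping rule in spatial adaptation is studied in [19], and a different phase transition for variable importance, in quantile forests, appears in [12].

We answer the question by finding the exact worst-case order of the bias of the RFPIM, for each feature and each value of $m_{try}$. The upper bound improves the rate from [10] for every $r$ when the features are independent and their number is fixed. The lower bound shows that no further improvement is possible, even for one fixed regression function.

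Section 2 sets up the model. Section 3 links the RFPIM to the splitting criterion. Section 4 states the results, Section 5 illustrates them, and Section 6 discusses their scope. All proofs are in the Appendix.

## 2. Mathematical framework

We use the model of [5]. The training set consists of $n$ independent copies $\mathbf Z_i=(\mathbf X_i,Y_i)$ of
$$Y=\widetilde m(\mathbf X)+\varepsilon,\qquad \widetilde m(\mathbf x)=\sum_{\ell=1}^p m_\ell(x^{(\ell)}).$$
Here $\mathbf X$ is uniform on $[0,1]^p$, and $\varepsilon$ is independent of $\mathbf X$ with mean zero and variance $\sigma^2>0$. The dimension and the law of $\varepsilon$ are fixed, so a *model* is a choice of $m_1,\dots,m_p$. The population importance of feature $j$ is [6]
$$I(j)=2\operatorname{Var}\big(m_j(X^{(j)})\big).$$

For $r>0$ put $k=\lceil r\rceil-1$. The Hölder class $\mathcal H^r$ consists of the $k$ times differentiable functions on $[0,1]$ with
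$$\|f\|_{(r)}=\max_{0\le i\le k}\|f^{(i)}\|_\infty+\sup_{x\ne y}\frac{|f^{(k)}(x)-f^{(k)}(y)|}{|x-y|^{r-k}}<\infty .$$
Thus $\mathcal H^1$ is the Lipschitz class. We write $|A|$ for Lebesgue measure and $\|\cdot\|$ for the norm of $L^2([0,1]^p)$.

### 2.1. Random Forest Permutation Importance

Each tree is grown on $a_n$ observations drawn without replacement. A node is split whenever its depth is below $d_n$ and it contains at least two observations. To split it, a set of $m_{try}$ candidate features is drawn uniformly, where $m_{try}\in\{1,\dots,p\}$ is fixed. Among the cuts along these features that leave observations on both sides, one maximizing the empirical CART criterion is selected by any measurable rule based on the node's data. Leaves predict their mean response. All random draws are independent of each other and of the data.

Let $\widehat m_t$ be the $t$-th tree and $O_t$ its set of $\gamma_n=n-a_n$ OOB indices. Given a permutation $\pi_t$ of $O_t$, let $\mathbf X_i^{\pi_t}$ be $\mathbf X_i$ with its $j$-th entry replaced by $X^{(j)}_{\pi_t(i)}$. The RFPIM of a forest with $\widehat M$ trees is
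$$I_n^{OOB}(j)=\frac1{\widehat M}\sum_{t=1}^{\widehat M}I_t,\qquad
I_t=\frac1{\gamma_n}\sum_{i\in O_t}\Big\{\big(Y_i-\widehat m_t(\mathbf X_i^{\pi_t})\big)^2-\big(Y_i-\widehat m_t(\mathbf X_i)\big)^2\Big\}.$$

Replacing $\widehat m_t$ by $\widetilde m$ in $I_t$ gives a variable $h_t$, and we denote the average of the $h_t$ by $\widetilde I_n(j)$. Write $h$ for this kernel evaluated at $\mathbf Z_1,\dots,\mathbf Z_{\gamma_n}$, and put $\zeta_{\gamma_n}=\operatorname{Var}(h)$ and $\zeta_{1,\gamma_n}=\operatorname{Var}(\mathbb E[h\mid\mathbf Z_1])$. The statistic of [5] is
$$T_n(j)=\frac{I_n^{OOB}(j)-I(j)}{\sigma_n},\qquad \sigma_n^2=\frac{\gamma_n^2\zeta_{1,\gamma_n}}{n}+\frac{\zeta_{\gamma_n}}{M_n},$$
where $M_n$ is the nominal number of trees. We say that *the CLT holds* if $T_n(j)\overset d\to\mathcal N(0,1)$.

## 3. Impurity decrease and permutation importance

For a given tree, let $\Pi$ be the projection in $L^2$ onto the functions that are constant on its leaves. The part of the $\ell$-th component that the tree leaves unresolved is
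$$R_\ell=\|m_\ell-\Pi m_\ell\|^2=\sum_{A\text{ leaf}}|A|\operatorname{Var}\big(m_\ell(X^{(\ell)})\mid \mathbf X\in A\big).$$
Lemma C.1 shows that, up to a negligible term, the conditional bias of $I_t$ is $-2R_j$. We therefore need to know how quickly greedy splitting resolves a single component.

With additive signals and independent features, the population criterion for a cut along feature $\ell$ involves only $m_\ell$. This fact is also used in [15, 16], and it suggests the following notation.

**Definition 3.1.** Let $f$ be bounded, let $B=[y,y+b]\subset[0,1]$, and let $\bar f_B$ be the mean of $f$ on $B$. Put
$$G(z)=\int_y^z(f-\bar f_B),\qquad \omega(z)=\sqrt{(z-y)(y+b-z)}.$$
The *score* of a cut $z$ in the interior of $B$ is $S_f(B,z)=|G(z)|/\omega(z)$. The score of $B$ is $S_f(B)=\sup_z S_f(B,z)$.

If the two pieces have relative lengths $w$ and $1-w$, then $S_f(B,z)$ is $\sqrt{w(1-w)}$ times the absolute difference of their means. Hence, for a rectangle $A$ with closed sides $A_1,\dots,A_p$, the population impurity decrease is
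$$\Delta(A,\ell,z)=|A|\,S_{m_\ell}(A_\ell,z)^2 .$$

SID requires the largest squared score to be comparable to the variance in every cell. A rapid oscillation has a score far smaller than its standard deviation, unless it sits at an end of the cell. In that case the greedy rule removes it about one period at a time. A faint oscillation at the ends can thus use up the depth of the tree while a larger one in the interior stays unresolved. Our results show that this mechanism attains the worst case.

## 4. Asymptotic results

We work under the following assumptions.

- **(A1)** The $\pi_t$ are independent, uniformly drawn permutations without fixed points.
- **(A2)** $\sum_\ell\|m_\ell\|_\infty+\|\varepsilon\|_\infty\le K$ for some $K<\infty$.
- **(A3)** $a_n,\gamma_n,M_n\to\infty$. The number $\widehat M$ is independent of everything else, and $\widehat M/M_n\to1$ in probability.
- **(A4)** $d_n\to\infty$ and $d_n\le(1-\eta)\log_2a_n$ for some $\eta\in(0,1)$.

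The first two are taken from [5]. Assumption (A3) covers the binomial number of trees used there, as well as a deterministic number. The depth prescribed in [5] satisfies (A4) for large $n$, whatever the value of the SID constant. SID itself is not assumed.

### 4.1. The bias of RFPIM

Fix $\mathbf r=(r_1,\dots,r_p)\in(0,\infty)^p$, and let $\mathcal H^{\mathbf r}$ be the set of models with $m_\ell\in\mathcal H^{r_\ell}$ for all $\ell$. Define
$$\rho_j=\max_{\substack{\mathcal M\subset\{1,\dots,p\},\ j\in\mathcal M\\ \#\mathcal M=m_{try}}}\ \min_{\ell\in\mathcal M}r_\ell,\qquad
\kappa_j=\frac{(2\rho_j+1)\,r_j}{r_j+1},\qquad \kappa_0=\min_{1\le\ell\le p}\kappa_\ell .$$
Thus $\rho_j$ is the smoothness of the roughest member of the most favourable candidate set containing $j$. If all $r_\ell$ equal $r$, then all $\kappa_\ell$ equal
$$\kappa(r)=\frac{r(2r+1)}{r+1}.$$
In general $\kappa_0=\kappa(\min_\ell r_\ell)$.

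**Theorem 4.1.** *Assume (A2) and (A4).*

*(a) The supremum of $\mathbb E[R_j]$ over the models with $\|m_\ell\|_{(r_\ell)}\le1$ for all $\ell$ is of exact order $d_n^{-\kappa_j}$.*

*(b) For each fixed model in $\mathcal H^{\mathbf r}$, we have $\mathbb E[R_j^2]^{1/2}=o(d_n^{-\kappa_j})$.*

*(c) Let $\nu_n>0$ satisfy $\liminf_n\nu_nd_n^{\kappa_j}=0$. Then there are a fixed model in $\mathcal H^{\mathbf r}$ and a subsequence $(n_i)$ along which $\mathbb P(R_j\ge i\,\nu_{n_i})\to1$. If $\liminf_n\nu_nd_n^q=0$ for every $q$, the components can be taken in $C^\infty$.*

By Lemma C.1, the worst-case bias of the RFPIM is therefore of order $d_n^{-\kappa_j}$. The worst-case mean squared error of a tree is of order $d_n^{-\kappa_0}$.

### 4.2. Central Limit Theorem for RFPIM

Let $\widehat\zeta_n=\widehat M^{-1}\sum_t\big(I_t-I_n^{OOB}(j)\big)^2$ be the variance of the importance across trees.

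**Theorem 4.2.** *Assume (A1)–(A4).*

*(a) If $M_n=O(d_n^{\kappa_0})$ and $M_n\gamma_n=O(d_n^{2\kappa_j})$, then the CLT holds for every model in $\mathcal H^{\mathbf r}$ with $I(j)>0$. It remains true with $\sigma_n^2$ replaced by $\widehat\zeta_n/\widehat M$.*

*(b) If $\gamma_n\min(M_n,d_n^{\kappa_0})/d_n^{2\kappa_j}$ is unbounded, there is a fixed model in $\mathcal H^{\mathbf r}$ with $I(j)>0$ for which $T_n(j)\to-\infty$ in probability along a subsequence.*

*In particular, if $M_n=O(d_n^{\kappa_0})$, the CLT holds for all models in $\mathcal H^{\mathbf r}$ with $I(j)>0$ if and only if $M_n\gamma_n=O(d_n^{2\kappa_j})$.*

For components of equal smoothness, the side condition can be replaced by $M_n=O(\gamma_n)$.

**Corollary 4.3.** *Assume (A1)–(A4) and $M_n=O(\gamma_n)$, and consider models with $I(j)>0$.*

*(a) The CLT holds for all models with components in $\mathcal H^r$ if and only if $M_n\gamma_n=O(d_n^{2\kappa(r)})$.*

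*(b) The CLT holds for all models with components in $C^\infty$ if and only if $M_n\gamma_n=O(d_n^q)$ for some $q<\infty$. The "if" part does not need $M_n=O(\gamma_n)$.*

## 5. Examples

Let $d_n$ be of order $\log n$, as in [5].

*Equal smoothness.* The table compares the known bound on the mean squared error of a tree with its exact worst-case order. The last column is the threshold of Corollary 4.3.

| $r$ | Bound from [10] | Exact order | Largest admissible $M_n\gamma_n$ |
|---|---|---|---|
| $1/2$ | $(\log n)^{-1/2}$ | $(\log n)^{-2/3}$ | $(\log n)^{4/3}$ |
| $1$ | $(\log n)^{-1}$ | $(\log n)^{-3/2}$ | $(\log n)^{3}$ |
| $2$ | $(\log n)^{-1}$ | $(\log n)^{-10/3}$ | $(\log n)^{20/3}$ |
| $3$ | $(\log n)^{-1}$ | $(\log n)^{-21/4}$ | $(\log n)^{21/2}$ |

Although a tree is piecewise constant, its rate keeps improving beyond $r=1$.

*Infinitely differentiable components.* If $M_n$ and $\gamma_n$ are powers of $\log n$, the CLT holds without SID. If $\gamma_n\ge n^c$ for some $c>0$, the proof of Corollary 4.3(b) gives a $C^\infty$ counterexample, whatever the number of trees. This includes the usual choice $a_n\approx0.632\,n$.

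*Feature subsampling.* Let $p=10$, with one Lipschitz component and nine components in $\mathcal H^3$. Let $j$ be one of the nine, and let $M_n=O((\log n)^{3/2})$. For $m_{try}=10$ the threshold is $(\log n)^{9/2}$. For every $m_{try}\le9$ it is $(\log n)^{21/2}$. Omitting one feature from each candidate set thus removes the effect of the rough component on the threshold for $j$.

## 6. Discussion

Smoothness can replace SID in the CLT of [5], but only up to an explicit number of OOB evaluations. Below this threshold, the variance across trees gives valid confidence intervals for $I(j)$. Above it, the estimate can fall short of $I(j)$ by arbitrarily many standard errors.

This failure is a worst-case statement about the centering. It does not exclude normality around another value, so it need not show in QQ-plots of empirically standardized importances.

Our results concern depth-limited trees, independent features, bounded errors and fixed $p$. Theorem 4.2 also leaves one regime open, namely many trees with very small OOB samples: $M_n\gg d_n^{\kappa_0}$ and $\gamma_n=O(d_n^{2\kappa_j-\kappa_0})$. Each tree is trained on the OOB observations of the others, and in that regime our bound on the resulting dependence is too crude.

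## Appendix A. Proof of the upper bounds in Theorem 4.1

The constants $c,C>0$ may change from line to line and never depend on $n$. Put $\beta_n=a_n^{-\eta/20}$. By (A4), $\beta_n=o(d_n^{-q})$ for every $q$.

Call a rectangle *large* if $|A|\ge a_n^{\eta/2-1}$. Since a tree has at most $2^{d_n}$ leaves,
$$\text{the leaves that are not large have total volume at most }\beta_n. \tag{1}$$
The first lemma is a uniform concentration bound of the kind used in [4, 11, 18].

**Lemma A.1.** *For large $n$, uniformly over the models satisfying (A2) with a given $K$, there is an event $\mathcal E$ with the following properties. It depends only on the subsample, and $\mathbb P(\mathcal E)\ge1-1/a_n$. On $\mathcal E$, every large node $A$ contains at least two observations, and its mean response is within $\beta_n$ of $\mathbb E[Y\mid\mathbf X\in A]$. If $A$ is split with candidate set $\mathcal M$, the selected cut $(\ell,z)$ satisfies*
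$$S_{m_\ell}(A_\ell,z)\ge\max_{k\in\mathcal M}S_{m_k}(A_k)-\beta_n. \tag{2}$$

*Proof.* Let $\mathbb E_n$ denote the subsample average, and put $\xi=(\log a_n)/a_n$. At most $(a_n+1)^{2p}$ rectangles have their corners on the grid of mesh $1/a_n$. By Bernstein's inequality, with probability at least $1-1/a_n$ each such rectangle $Q$ satisfies
$$\big|(\mathbb E_n-\mathbb E)[V\mathbf 1_Q(\mathbf X)]\big|\le C\big(\sqrt{|Q|\xi}+\xi\big),\qquad V\in\{1,Y\}.$$
Any rectangle lies between two grid rectangles, the inner one possibly empty, whose volumes differ by at most $2p/a_n$. So the bound extends to all rectangles with a larger $C$.

For $Q\subset A$ with $A$ large, the error is at most $\delta_n|A|$, where $\delta_n=C(\log a_n)^{1/2}a_n^{-\eta/4}$. This gives the claims on the number of observations and on the mean.

Now consider a cut of $A$ whose left child has volume fraction $w$ and sample fraction $\widehat w$. Then $|\widehat w-w|\le C\delta_n$. CART maximizes
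$$\widehat S=\sqrt{\widehat w(1-\widehat w)}\,|\bar Y_L-\bar Y_R|,$$
which we set to zero if a child is empty. If $\min(w,1-w)\le\delta_n^{1/2}$, both $\widehat S$ and the score are at most $C\delta_n^{1/4}$. Otherwise the two child means and the square root are each estimated to within $C\delta_n^{1/2}$. Hence $\widehat S$ and the score differ by at most $C\delta_n^{1/4}\le\beta_n/2$ for all cuts, which gives (2). ∎

Call a cut $z$ of $B$ *$\theta$-good* for $f$ if $S_f(B)\ge\theta$ and $S_f(B,z)\ge S_f(B)/2$. Klusowski [8] bounds the balance of an exactly optimal cut in terms of its impurity decrease. Part (b) below is a bound in that spirit, for approximately optimal cuts and arbitrary smoothness.

**Lemma A.2.** *Let $f\in\mathcal H^r$, $B=[y,y+b]$, $0<\theta\le1$ and $\alpha=1/(2r+1)$. The constants below depend only on $r$ and an upper bound for $\|f\|_{(r)}$.*

*(a) If $S_f(B)\le\theta$, then $\sup_B|f-\bar f_B|\le C\theta^{r/(r+1)}$.*

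*(b) Both pieces of a $\theta$-good cut have length at least $c\min\{b,(b\theta^2)^\alpha\}$.*

*(c) If $f$ is constant on an interval of length $w\le b/2$ at one end of $B$, then the piece of a $\theta$-good cut at that end has length at least $w/8$.*

*Proof.* For every interval $W\subset B$ of length $w$,
$$\sup_W|f-\bar f_B|\le C\Big(w^{-1}\sup_W|G|+w^r\Big). \tag{3}$$
This is a standard interpolation inequality. To verify it, let $P$ be the Taylor polynomial of $G$ of degree $\lceil r\rceil$ at a point of $W$. On $W$ we have $|G-P|\le Cw^{r+1}$ and $|G'-P'|\le Cw^r$. Moreover $\sup_W|P'|\le Cw^{-1}\sup_W|P|$, because $P$ has bounded degree.

For (a), we have $|G|\le\theta b$. Apply (3) with $w=\min\{b,\theta^{1/(r+1)}\}$.

For (b), put $S=S_f(B)$ and $w=\min\{b/2,(b\theta^2)^\alpha\}$. On $W=[y,y+w]$ we have $|G|\le S\sqrt{wb}$. Also $w^r\le\theta\sqrt{b/w}\le S\sqrt{b/w}$. Thus (3) gives
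$$\sup_W|f-\bar f_B|\le C_1S\sqrt{b/w}. \tag{4}$$
If the left piece has length $s\le w$, then
$$\frac S2\le\frac{|G(y+s)|}{\sqrt{sb/2}}\le C_1S\sqrt{2s/w}.$$
Hence $s\ge w/(8C_1^2)$. The right piece is treated symmetrically.

In (c), the bound $|G(y+w)|\le S\sqrt{wb}$ gives (4) with $C_1=1$, and the same argument applies. ∎

A *$\theta$-chain* is a sequence of intervals $B_1,B_2,\dots$, each with a $\theta$-good cut, such that $B_{i+1}$ lies in one of the two pieces of $B_i$. Let $N_f(\theta)$ be the largest number of members of such a chain.

**Lemma A.3.** *Let $f\in\mathcal H^r$, $0<\theta\le1$ and $\alpha=1/(2r+1)$. A $\theta$-chain with $|B_1|\le b$ has at most*
$$C\big(b^{1-\alpha}\theta^{-2\alpha}+\log(2/\theta)\big) \tag{5}$$
*members, where $C$ depends only on $r$ and an upper bound for $\|f\|_{(r)}$. For fixed $f$, moreover, $N_f(\theta)=o(\theta^{-2\alpha})$ as $\theta\to0$.*

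*Proof.* Write $B_i=[y_i,y_i+b_i]$. By Lemma A.2(b), each step satisfies
$$b_{i+1}\le(1-c)b_i\qquad\text{or}\qquad b_{i+1}\le b_i-cb_i^\alpha\theta^{2\alpha}.$$
Since $\theta\le S_f(B_i)\le Cb_i^{\min(r,1)}$, there are at most $C\log(2/\theta)$ steps of the first kind. By concavity, a step of the second kind lowers $b_i^{1-\alpha}$ by at least $(1-\alpha)c\,\theta^{2\alpha}$. This proves (5).

Now fix $\epsilon\in(0,1/4)$. There is $\theta_0\in(0,1]$ such that $f$ is constant on $[y+\epsilon,y+b-\epsilon]$ whenever $b\ge4\epsilon$ and $S_f([y,y+b])<\theta_0$. Otherwise, a sequence of counterexamples with scores tending to zero would have a limit interval. By Lemma A.2(a), $f$ would be constant on it. This interval eventually contains the shortened counterexamples, a contradiction.

In a $\theta$-chain, at most $N_f(\theta_0)$ members precede the first one with score below $\theta_0$. Call that member $[y,y+b]$. The members shorter than $4\epsilon$ are counted by (5). It remains to count the members from $[y,y+b]$ onwards that have length at least $4\epsilon$. We disregard the last of them, so that also $b_{i+1}\ge4\epsilon$.

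At most $8/\epsilon$ of their cuts leave two pieces of length at least $\epsilon/8$. Suppose the left piece of $B_i$ is shorter than $\epsilon/8$. By Lemma A.2(c), $f$ is not constant on $[y_i,y_i+\epsilon]$, which forces $y\le y_i<y+\epsilon$. The interval $B_{i+1}$ must lie in the right piece. So Lemma A.2(b) gives $y_{i+1}-y_i\ge c(\epsilon\theta^2)^\alpha$ for small $\theta$. This case therefore occurs at most $1+C\epsilon^{1-\alpha}\theta^{-2\alpha}$ times, and the same holds at the right end.

Altogether $\limsup_{\theta\to0}\theta^{2\alpha}N_f(\theta)\le C\epsilon^{1-\alpha}$, with $C$ independent of $\epsilon$. Let $\epsilon\to0$. ∎

**Proof of Theorem 4.1(b) and of the upper bound in (a).** Let $\mathcal M^*$ attain the maximum that defines $\rho_j$. It is drawn at each node with probability $p_0=1/\binom p{m_{try}}$. Fix $\epsilon>0$ and put $\theta=\epsilon\,d_n^{-(2\rho_j+1)/2}$. All components indexed by $\mathcal M^*$ lie in $\mathcal H^{\rho_j}$. So for large $n$, Lemma A.3 gives
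$$\sum_{\ell\in\mathcal M^*}N_{m_\ell}(\theta/2)<p_0d_n/2,\qquad\text{and also }\ \beta_n\le\theta/2. \tag{6}$$

Condition on a subsample in $\mathcal E$ and fix $\mathbf x$. The candidate sets along the path to $\mathbf x$, padded with fresh draws if the path ends early, are independent and uniform. With probability at least $1-e^{-p_0d_n/8}$, at least $p_0d_n/2$ of the first $d_n$ equal $\mathcal M^*$. Suppose this happens and the leaf of $\mathbf x$ is large. Then all its ancestors are large, and it has depth $d_n$.

Consider an ancestor $A$ with candidate set $\mathcal M^*$ and $S_{m_j}(A_j)\ge\theta$. By (2), its cut is $(\theta/2)$-good for some $m_\ell$ with $\ell\in\mathcal M^*$. For each $\ell$ these cuts form a chain. By (6), some ancestor must therefore have $S_{m_j}(A_j)<\theta$. Lemma A.2(a) bounds the oscillation of $m_j$ on that ancestor, and hence on the leaf. So the variance of $m_j$ on the leaf is at most $C\theta^{2r_j/(r_j+1)}$.

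Integrating over $\mathbf x$ and using (1), we obtain
$$R_j\le C\epsilon^{2r_j/(r_j+1)}d_n^{-\kappa_j}+K^2V,$$
where $0\le V\le1$ and $\mathbb E[V]\le a_n^{-1}+\beta_n+e^{-p_0d_n/8}$. Since $\epsilon$ is arbitrary, (b) follows.

If instead $\epsilon$ is a sufficiently large constant, (5) gives (6) uniformly over the unit balls. This proves the upper bound in (a). ∎

## Appendix B. Proof of the lower bounds in Theorem 4.1

Write $D_wF(z)=2F(z)-F(z-w)-F(z+w)$.

**Lemma B.1.** *Let $f$ be bounded with primitive $F$, and let $B\subset[0,1]$ be an interval of length $b$. Let $z\in B$ have distance $s$ from the nearer end of $B$, and let $0<w\le s$.*

*(a) $|D_wF(z)|\le4S_f(B)\sqrt{2s}$.*

*(b) If $S_f(B,z)\ge S_f(B)-\beta$, then $|D_wF(z)|\ge\frac1{12}S_f(B)\sqrt b\,w^2s^{-3/2}-\beta$.*

*Proof.* The function $F-G$ is affine, so $D_wF=D_wG$. Also $|G|\le S_f(B)\,\omega$, and $\omega^2\le2sb$ on $[z-w,z+w]$. This gives (a).

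In (b), the bound $2\omega\le1$ gives $|D_wG(z)|\ge S_f(B)\,D_w\omega(z)-\beta$. On $(z-w,z+w)$,
$$-\omega''=\frac{b^2}{4\omega^3}\ge\frac{\sqrt b}{12s^{3/2}} .$$
Since $D_w\omega(z)\ge w^2\inf(-\omega'')$, the claim follows. ∎

The next lemma realizes the mechanism described in Section 3 inside a prescribed interval. It does not matter what the model looks like outside that interval. Sinusoids also serve as examples in the study of unbalanced cuts in [8].

**Lemma B.2.** *Let $J\subset(0,1)$ be a compact interval of positive length, and let $\epsilon_0>0$. There is $c>0$ such that, for every large $n$, there exist $C^\infty$ functions $g_1,\dots,g_p$ with the following properties. They vanish outside $J$ and satisfy $\|g_\ell\|_{(r_\ell)}\le\epsilon_0$. In every model with $\|m_\ell\|_\infty\le1$ and $m_\ell=g_\ell$ on $J$ for all $\ell$, we have $R_j\ge c\,d_n^{-\kappa_j}$ on $\mathcal E$.*

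*Proof.* Write $d=d_n$, $\rho=\rho_j$, $J=[x_0,x_0+12\mu]$ and $J[x,x']=[x_0+x\mu,x_0+x'\mu]$. Let $\mathcal R=\{\ell:r_\ell\le\rho\}$ and $\mathcal R^+=\mathcal R\cup\{j\}$. By the definition of $\rho_j$,
$$\text{every candidate set that meets }\mathcal R^+\text{ also meets }\mathcal R. \tag{7}$$

*Step 1: construction.* Fix smooth functions $\chi,\phi,\psi$ with values in $[0,1]$ such that:

- $\chi$ vanishes outside $J$ and equals one on $J[1,11]$;
- $\phi$ vanishes outside $J[1,2]$ and equals one at its midpoint;
- $\psi$ vanishes outside $J[5,8]$ and equals one on $H=J[6,7]$.

Put
$$\delta=\frac{\mu^3}{480},\qquad v=\frac{\mu^6}{2\cdot300^2\,d},\qquad \tau=v^{\rho+1/2},\qquad u=\tau^{1/(r_j+1)},$$
and define
$$\Phi(x)=\tau\phi(x)+\tau\sqrt v\,\chi(x)\sin(\pi x/v),\qquad \Psi(x)=\delta\tau\,\psi(x)\sin(\pi x/u).$$
Set $F_\ell=\mathbf 1\{\ell\in\mathcal R\}\Phi+\mathbf 1\{\ell=j\}\Psi$ and $g_\ell=\epsilon F_\ell'$.

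The $i$-th derivative of $\Psi'$ is $O(u^{r_j-i})$. With $k=\lceil r_j\rceil-1$, the increment of its $k$-th derivative between $x$ and $x'$ is therefore at most
$$C\min\{u^{r_j-k},\,u^{r_j-k-1}|x-x'|\}\le C|x-x'|^{r_j-k}.$$
So $\|\Psi'\|_{(r_j)}$ is bounded in $n$. Since $\tau\sqrt v=v^{\rho+1}$, the same argument bounds $\|\Phi'\|_{(\rho)}$. We can thus fix $\epsilon>0$, independent of $n$, with $\|g_\ell\|_{(r_\ell)}\le\epsilon_0$ for all $\ell$. From now on $n$ is large, so that $v$ is small and $\beta_n\le\epsilon\tau\sqrt v$.

*Step 2: the features in $\mathcal R$ always offer a cut.* We claim that
$$S_{m_\ell}(B)\ge\epsilon\tau/4\qquad\text{for all }\ell\in\mathcal R\text{ and all intervals }B\supset J[4,9]. \tag{8}$$
Let $y$ be the left end of $B$. If $y\le x_0+\mu$, take $z=x_0+3\mu/2$ and $w=\mu/2$. Then $|D_wF_\ell(z)|\ge2\tau-4\tau\sqrt v\ge\tau$. Since $2s\le1$, Lemma B.1(a) gives (8).

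Otherwise $y\in J[1,4]$. Choose $z\in[y+v,y+2v]$ with $|\sin(\pi z/v)|=1$, and take $w=v$. Then
$$|D_vF_\ell(z)|\ge4\tau\sqrt v-\|\phi''\|_\infty\tau v^2\ge2\tau\sqrt v .$$
Since $s\le2v$, Lemma B.1(a) again gives (8).

*Step 3: the cuts stay near the ends.* For $0\le i\le d$ put
$$Q_i=J\Big[3+\frac i{2d},\,10-\frac i{2d}\Big],\qquad \Omega=\{\mathbf x:x^{(\ell)}\in H\text{ for all }\ell\in\mathcal R^+\}.$$
We show by induction that, on $\mathcal E$, every large node $A$ of depth $i$ that meets $\Omega$ has $A_\ell\supset Q_i$ for all $\ell\in\mathcal R^+$. This holds at the root.

Let such a node be cut at $z$ along a feature $\ell\in\mathcal R^+$. It suffices to show that $z$ is not in the interior of $Q_{i+1}$, so we may assume $z\in J[3,10]$. By (2), (7) and (8), we have $S_{m_\ell}(A_\ell)\ge\epsilon\tau/5$.

Let $s$ be the distance from $z$ to the nearer end of $A_\ell$. By (2), Lemma B.1(b) applies with $\beta=\beta_n$, $w=\min(s,\mu)\ge\mu s$ and $b\ge\mu$. It yields
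$$\mu^{5/2}\tau\sqrt s\le60\big(|D_wF_\ell(z)|+\tau\sqrt v\big). \tag{9}$$

If $z\in J[4,9]$, then $s\ge\mu/2$ and $|D_wF_\ell(z)|\le4\tau(\delta+\sqrt v)$. Now (9) gives $\mu^3/\sqrt2\le\mu^3/2+300\sqrt v$, which is false for large $n$.

Hence $z\in J[3,4]\cup J[9,10]$. Both $\phi$ and $\psi$ then vanish on $[z-w,z+w]$, so $|D_wF_\ell(z)|\le4\tau\sqrt v$. Now (9) gives
$$s\le300^2\mu^{-5}v=\frac{\mu}{2d}.$$
Since $A_\ell\supset Q_i$, the cut is not in the interior of $Q_{i+1}$. This completes the induction.

*Step 4: the unresolved variance.* By Step 3, a large leaf that meets $\Omega$ intersects it in a rectangle whose $j$-th side is $H$. Together with (1), this gives
$$R_j\ge(\mu^p-\beta_n)\operatorname{Var}\big(m_j(X^{(j)})\mid X^{(j)}\in H\big).$$
On $H$ we have
$$m_j(x)=\epsilon\delta\pi u^{r_j}\cos(\pi x/u)+\mathbf 1\{j\in\mathcal R\}\,\epsilon\pi v^{\rho}\cos(\pi x/v).$$
If $j\in\mathcal R$, then $\rho=r_j$ and $v=o(u)$. So in either case the variance is asymptotically $(\epsilon\delta\pi)^2u^{2r_j}/2$. Finally $u^{2r_j}=v^{\kappa_j}$, which is a constant multiple of $d^{-\kappa_j}$. ∎

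**Proof of Theorem 4.1(c) and of the lower bound in (a).** For (a), take $\epsilon_0=1$ and $m_\ell=g_\ell$.

For (c), choose disjoint compact intervals $J_1,J_2,\dots$ in $(0,1)$. Apply Lemma B.2 to $J_i$ with $\epsilon_0=2^{-i}$, and let $c_i$ be the resulting constant. Choose $n_i>n_{i-1}$ such that the lemma applies and $c_id_{n_i}^{-\kappa_j}\ge i\,\nu_{n_i}$. Let $g_{\ell,i}$ be the functions it provides for $n=n_i$.

Put $m_\ell=\sum_ig_{\ell,i}$. Then $\|m_\ell\|_{(r_\ell)}\le1$, and $m_\ell=g_{\ell,i}$ on $J_i$. Thus $R_j\ge i\,\nu_{n_i}$ on $\mathcal E$ when $n=n_i$.

For the last claim, use the exponents $r_1=\dots=r_p=i$ at stage $i$. Each series then converges uniformly together with all its derivatives. ∎

## Appendix C. Proofs of Theorem 4.2 and Corollary 4.3

Let $\mathcal F_t$ be generated by the subsample indices, the in-bag observations and the candidate sets of tree $t$. Write $\Pi_t$ and $R_{\ell,t}$ for the corresponding $\Pi$ and $R_\ell$. Put $e_t=\|\widehat m_t-\Pi_t\widetilde m\|$ and $L_t=\|\widehat m_t-\widetilde m\|^2$.

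**Lemma C.1.** *We have $L_t=\sum_\ell R_{\ell,t}+e_t^2$ and $\mathbb E[e_t^2]\le C\beta_n$. Moreover,*
$$I_t-h_t=-2R_{j,t}+U_t+W_t,$$
*where $|U_t|\le2Ke_t$, $\mathbb E[W_t\mid\mathcal F_t]=0$ and $\mathbb E[W_t^2\mid\mathcal F_t]\le CL_t/\gamma_n$.*

*Proof.* The features are independent within each leaf, so the functions $m_\ell-\Pi_tm_\ell$ are mutually orthogonal. This gives the formula for $L_t$. The bound on $e_t$ follows from Lemma A.1 and (1).

Let $\mathbf X'$ be $\mathbf X$ with its $j$-th entry redrawn. The pair $(\mathbf X,\mathbf X')$ is exchangeable. Hence, for bounded $g$,
$$\begin{aligned}\mathbb E\big[(Y-g(\mathbf X'))^2-(Y-g(\mathbf X))^2\big]&=2\,\mathbb E\big[g(\mathbf X)\{\widetilde m(\mathbf X)-\widetilde m(\mathbf X')\}\big]\\&=2\operatorname{Cov}\big(g(\mathbf X),m_j(X^{(j)})\big).\end{aligned}$$
By (A1), given $\mathcal F_t$ and $\pi_t$, each of the $\gamma_n$ terms averaged in $I_t-h_t$ therefore has mean
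$$2\operatorname{Cov}(\widehat m_t-\widetilde m,\,m_j)=2\operatorname{Cov}(\widehat m_t-\Pi_t\widetilde m,\,m_j)-2R_{j,t}.$$
The covariances are taken over $\mathbf X$, and the equality uses the orthogonality above. Let $U_t$ be the first term on the right, and let $W_t$ be the centered remainder.

The $i$-th term is bounded in absolute value by
$$4K\big(|\widehat m_t-\widetilde m|(\mathbf X_i)+|\widehat m_t-\widetilde m|(\mathbf X_i^{\pi_t})\big),$$
so its conditional second moment is at most $64K^2L_t$. It depends only on $\mathbf Z_i$ and $\mathbf Z_{\pi_t(i)}$, and is therefore conditionally correlated with at most two other terms. The bound on $W_t$ follows. ∎

**Lemma C.2.** *If $I(j)>0$, then*
$$\frac c{\gamma_n}\le\zeta_{\gamma_n}\le\frac C{\gamma_n},\qquad \gamma_n^2\zeta_{1,\gamma_n}\le C,\qquad \mathbb E\big[(h-I(j))^4\big]\le\frac C{\gamma_n^2},$$
*and $\widetilde I_n(j)-I(j)=O_P\big(n^{-1/2}+(M_n\gamma_n)^{-1/2}\big)$.*

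*Proof.* These moment orders were obtained in [5], and we give a short derivation. Given the permutation $\pi$, put $V_i=m_j(X_i^{(j)})-m_j(X_{\pi(i)}^{(j)})$. Then $h=\gamma_n^{-1}\sum_i(V_i^2+2\varepsilon_iV_i)$, and each summand is bounded with mean $I(j)$.

Colour the cycles of $\pi$ with three colours so that $i$ and $\pi(i)$ always differ. Summands of the same colour are independent. This gives the upper bounds on the second and fourth moments. Conditioning also on the features gives $\zeta_{\gamma_n}\ge4\sigma^2I(j)/\gamma_n$. The Hoeffding decomposition gives $\gamma_n\zeta_{1,\gamma_n}\le\zeta_{\gamma_n}$.

Given the data, the $h_t$ are i.i.d. Their conditional mean is a bounded $U$-statistic of degree two, with mean $I(j)$ and variance $O(1/n)$. Their expected conditional variance is at most $\zeta_{\gamma_n}$. This proves the last claim. ∎

**Proof of Theorem 4.2.** By (A3) we may condition on $\widehat M$ and treat it as a deterministic sequence with $\widehat M\sim M_n$. Theorem 4.1(b) and Lemma C.1 give $\mathbb E[L_t]=o(d_n^{-\kappa_0})$.

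(a) The product $M_n\gamma_n$ is at most a power of $\log n$. The OOB sets are therefore pairwise disjoint with probability at least $1-\widehat M^2\gamma_n^2/n\to1$. Given any such disjoint sets, the $h_t$ are independent copies of $h$. Lemma C.2 verifies Lyapunov's condition and shows that $\sigma_n^2\sim\zeta_{\gamma_n}/M_n$. Thus, as in [5],
$$\frac{\widetilde I_n(j)-I(j)}{\sigma_n}\overset d\longrightarrow\mathcal N(0,1).$$
By Lemma C.1,
$$\frac{\mathbb E\big|I_n^{OOB}(j)-\widetilde I_n(j)\big|}{\sigma_n}\le C\sqrt{M_n\gamma_n}\,\big(\mathbb E[R_j]+\beta_n^{1/2}\big)+C\sqrt{M_n\,\mathbb E[L_1]} .$$
Both terms tend to zero by Theorem 4.1(b) and the two growth conditions. This proves the CLT.

By the fourth-moment bound and Chebyshev's inequality, the empirical variance of the $h_t$ is $\zeta_{\gamma_n}(1+o_P(1))$. Furthermore,
$$\mathbb E\big[(I_t-h_t)^2\big]\le C\big(\mathbb E[R_j^2]+\beta_n+\mathbb E[L_1]/\gamma_n\big)=o(1/\gamma_n).$$
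The triangle inequality for empirical standard deviations now gives $\widehat\zeta_n/\zeta_{\gamma_n}\to1$ in probability.

(b) Put
$$\nu_n=\beta_n^{1/2}+\big(\gamma_n\min(M_n,d_n^{\kappa_0})\big)^{-1/2}.$$
Note that $\beta_n\ge1/n$. For every model in $\mathcal H^{\mathbf r}$ with $I(j)>0$, Lemmas C.1 and C.2 give
$$I_n^{OOB}(j)-I(j)=-\frac2{\widehat M}\sum_{t=1}^{\widehat M}R_{j,t}+O_P(\nu_n),\qquad \sigma_n=O(\nu_n). \tag{10}$$

By assumption $\liminf_n\nu_nd_n^{\kappa_j}=0$. Take the model and the subsequence from Theorem 4.1(c). Its component $m_j$ is not constant, so $I(j)>0$. By Markov's inequality, with probability tending to one at least half of the trees have $R_{j,t}\ge i\,\nu_{n_i}$. On this event, (10) bounds the numerator of $T_{n_i}(j)$ from above by $(-i+O_P(1))\,\nu_{n_i}$. Hence $T_{n_i}(j)\to-\infty$ in probability. ∎

**Proof of Corollary 4.3.** (a) Write $\kappa=\kappa(r)$ and $\Lambda_n=M_n\gamma_n/d_n^{2\kappa}$. From $M_n=O(\gamma_n)$ we get
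$$M_n\le C\Lambda_n^{1/2}d_n^\kappa,\qquad \gamma_n\ge c\Lambda_n^{1/2}d_n^\kappa .$$
If $\Lambda_n$ is bounded, Theorem 4.2(a) applies. Otherwise
$$\gamma_n\min(M_n,d_n^\kappa)/d_n^{2\kappa}\ge\min\big(\Lambda_n,c\Lambda_n^{1/2}\big)$$
is unbounded, and Theorem 4.2(b) applies.

(b) If $M_n\gamma_n=O(d_n^q)$, apply Theorem 4.2(a) with all exponents equal to some $r$ with $\kappa(r)\ge q$.

Otherwise, since $M_n=O(\gamma_n)$, the ratio $\gamma_n/d_n^q$ is unbounded for every $q$. This is the only property we use. Because $L_t\le4K^2$, relation (10) holds with $\nu_n=\beta_n^{1/2}+\gamma_n^{-1/2}$. This sequence satisfies $\liminf_n\nu_nd_n^q=0$ for every $q$. The last claim of Theorem 4.1(c) provides a $C^\infty$ model, and we conclude as in the proof of Theorem 4.2(b). ∎
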